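# How Many Desirable Directions Must a Preference Have?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Take a smooth utility function without critical points on an open subset of $\mathbb R^\ell$, $\ell\ge3$, and a compact set of bundles. Transform both by a homeomorphism of the commodity space, subject to Cornet's desirability condition (D) holding with a uniform radius. We show that the number of independent desirable directions which must then occur at some bundle is $\ell$, $\ell-1$, or at most $2$, and we give the exact topological criterion for each case. The value $\ell-1$ is forced by the indifference map as a whole. It becomes $\ell$ if the direction, as well as the radius, is required to be locally uniform.

## 1. INTRODUCTION

This paper measures how much monotonicity is hidden in the desirability condition of the nonconvex second welfare theorem. Since Guesnerie [7], that theorem attaches to a Pareto optimum a nonzero price vector at which all agents meet first order conditions. Khan and Vohra [11] proved it for epi-Lipschitzian sets, which have an open cone of improving directions. Cornet [3] showed that one direction, for one agent, is enough, provided it works on a neighborhood of the optimal bundle. This is his condition (D); see [9], [13] for later qualification conditions.

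At a given bundle, (D) asks for one direction where the epi-Lipschitzian condition asks for $\ell$. But the optimum is not known in advance, so the assumption has to be made on a whole set of bundles. Where the desirable direction turns, several directions are desirable at once. We ask how many are forced by the shape of the indifference map.

For indifference maps homeomorphic to smooth regular ones, with $\ell\ge3$ goods and a radius in (D) that is uniform on a compact set, the answer is $\ell$, $\ell-1$, or at most $2$. For example, take a utility function with nondegenerate interior critical points on a compact convex set, and remove small balls around these points. A local satiation point forces $\ell$ directions, saddles alone force exactly $\ell-1$, and without critical points at most two are forced.

The closest earlier work lies outside economics. Condition (D) is the segment property, which characterizes domains of class $C^0$ (Fraenkel [6]). Ball and Zarnescu [1] showed, by a degree argument, that a bounded $C^0$ domain with nonzero Euler characteristic has a Lipschitz boundary portion. The case $\ell$ of our theorem is essentially theirs. They study one set, whereas a preference is a nested family of sets. The value $\ell-1$ arises only for families, and our upper bounds hold on all indifference surfaces at once. One consequence of these bounds conflicts with a statement of [1] in dimension three (Remark 3.2).

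Section 2 gives the definitions and Section 3 the results. In Section 4 they are deduced from two lemmas, one for the lower bounds and one for the constructions.

## 2. THE MODEL

There are $\ell\ge3$ goods, $\mathbb S$ is the unit sphere of $\mathbb R^\ell$, and $B(x,\varepsilon)$ denotes an open ball. A consumer has a continuous utility function $v$ on an open set $X\subset\mathbb R^\ell$, with preferred sets $P(x)=\{y\in X: v(y)>v(x)\}$. Our utility functions are open maps, so $\operatorname{cl}P(x)\cap X=\{v\ge v(x)\}$.

**DEFINITION 2.1** A vector $e\in\mathbb S$ is *$\varepsilon$-desirable* at $x$ if $B(x,2\varepsilon)\subset X$ and
$$y\in B(x,\varepsilon),\quad v(y)\ge v(x),\quad 0<t<\varepsilon\quad\Longrightarrow\quad v(y+te)>v(x).\tag{D}$$
It is *desirable* if this holds for some $\varepsilon>0$. We write $d_v(x)$ for the dimension of the span of the desirable directions at $x$.

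Condition (D) holds *uniformly* on a compact set $Z$ if, for one $\varepsilon>0$, every $x\in Z$ has an $\varepsilon$-desirable direction. It holds *strongly uniformly* if, moreover, $Z$ is covered by relatively open sets on each of which one vector is $\varepsilon$-desirable at every point.

**REMARK 2.1** The displayed condition is (D) of [3] for $C=P(x)$ and $c^*=x$. By composing translations, one sees that $P(x)$ is epi-Lipschitzian at $x$ exactly when $d_v(x)=\ell$.

Clarke's tangent cone $T(x)$ to $P(x)$ at $x$ consists of the vectors $w$ such that $\operatorname{dist}(y+tw,P(x))/t\to0$ as $y\to x$ in $P(x)$ and $t\downarrow0$ [2, 2.4.5]. A price vector $p$ meets the consumer's condition in a price quasi-equilibrium when $p\cdot w\ge0$ for all $w\in T(x)$. Let $\tau_v(x)$ be the dimension of the span of $T(x)$. Desirable directions lie in $T(x)$, so $d_v(x)\le\tau_v(x)$.

From now on, $u$ is a $C^\infty$ function on $X$ without critical points, and $Z\subset X$ is nonempty and compact.

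**DEFINITION 2.2** A *copy* of $(u,Z)$ is a pair $(v,Z')=(u\circ H,H^{-1}(Z))$, where $H$ is a homeomorphism of $\mathbb R^\ell$. We let
$$r(u,Z)=\min\ \max_{x\in Z'}d_v(x),$$
the minimum being taken over the copies which satisfy (D) uniformly on $Z'$. We define $r^*(u,Z)$ in the same way, with strong uniformity.

The identity is admissible in both minima. A homeomorphism is *$\delta$-small* if it is the identity outside a compact subset of $X$ and moves every point by less than $\delta$.

Put $\gamma=\nabla u/\|\nabla u\|$. The set $Z$ is *essential* if $\gamma:Z\to\mathbb S$ is not homotopic to a constant. A *closed indifference surface* is a compact connected component of a level set of $u$. It bounds a compact region of $\mathbb R^\ell$, and the degree of $\gamma$ on the surface is, up to sign, the Euler characteristic of that region [12, §6]. Hence $(u,Z)$ is of exactly one of the following types.

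* **Type I.** $Z$ contains a closed indifference surface bounding a region of nonzero Euler characteristic.
* **Type II.** $Z$ contains no such surface, but is essential.
* **Type III.** $Z$ is not essential.

## 3. STATEMENT OF THE RESULTS

**THEOREM 3.1** *Let $\ell\ge3$, let $u$ be smooth without critical points on $X$, and let $Z\subset X$ be nonempty and compact. Then*
$$r(u,Z)=\ell\ \text{ in type I},\qquad r(u,Z)=\ell-1\ \text{ in type II},\qquad r(u,Z)\le2\ \text{ in type III}.$$
*In type II (resp. III), for every $\delta>0$, some $\delta$-small homeomorphism gives a copy $(v,Z')$ which satisfies (D) uniformly and has $\tau_v\le\ell-1$ (resp. $\tau_v\le2$) everywhere on $Z'$.*

The middle value exists because the direction in (D) may change with the utility level.

**THEOREM 3.2** *Under the same assumptions, $r^*(u,Z)=\ell$ in types I and II, and $r^*(u,Z)\le2$ in type III.*

Both values occur in type III.

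**PROPOSITION 3.3** *In type III, $r=r^*=2$ if $Z$ contains a closed indifference surface. If some vector $e$ satisfies $e\cdot\nabla u>0$ on $Z$, then $r=r^*=1$.*

On a convex set, the type can be read from the critical points.

**COROLLARY 3.4** *Let $u$ be smooth near a nonempty compact convex set $A\subset\mathbb R^\ell$, $\ell\ge3$, and suppose that its critical points in $A$ are nondegenerate and interior to $A$. Let $Z$ be $A$ with sufficiently small open balls around them removed. Then:*

(a) *$r(u,Z)=\ell$ if one of them is a local extremum;*

(b) *$r(u,Z)=\ell-1$ if there is at least one and all are saddles;*

(c) *$r(u,Z)\le2$ if there is none.*

**REMARK 3.1** Give one consumer the copy constructed in Theorem 3.1 for type II or III. By [3, Theorem 3.1], every weak Pareto optimum at which this consumer's bundle lies in $Z'$, and no consumer is locally satiated, is a price quasi-equilibrium. Yet the preference is epi-Lipschitzian at no bundle of $Z'$. In type III, Clarke's normal cone at each of these bundles contains a subspace of dimension $\ell-2$.

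**REMARK 3.2** Let $Z$ be a single indifference surface bounding a solid torus in $\mathbb R^3$. This is type III, so we obtain a bounded $C^0$ domain in $\mathbb R^3$ with no Lipschitz boundary portion. This contradicts the assertion of [1] that such a portion always exists in dimension three. Their theorem on nonzero Euler characteristic is not affected. We have not located the faulty step, but Remark 4.1 gives a second, more explicit construction.

## 4. PROOFS

We use Čech cohomology with integer coefficients, and $\iota$ denotes the top generator of a sphere. We need three classical facts.

* **(T1)** An open subset of $\mathbb R^\ell$ has the homotopy type of a complex of dimension at most $\ell-1$ [15]. On such a complex, maps into $S^{\ell-1}$ are classified up to homotopy by the pull-back of $\iota$, and every class of degree $\ell-2$ is the pull-back of $\iota$ by a map into $S^{\ell-2}$ (Hopf's theorems [14, §8.1]).
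* **(T2)** A continuous surjection of compact metric spaces with contractible fibers induces isomorphisms in cohomology (Vietoris–Begle [14, §6.9]).
* **(T3)** If a compact metric space maps continuously to $\mathbb R$ with fibers of dimension at most $k-1$, its dimension is at most $k$. Its cohomology vanishes above its dimension [8, Chapters VI and VIII].

Put $\theta=\gamma^*\iota$. By (T1) and the continuity of Čech cohomology, a compact subset of $X$ is inessential if and only if $\theta$ vanishes on it, or equivalently on some neighborhood of it.

The first lemma gives the lower bounds. Passing to the graph of a correspondence is the device of Eilenberg and Montgomery [4].

**LEMMA 4.1** *Let $Z$ be essential, let $(v,Z')$ be a copy satisfying (D) uniformly, and let $k=\max_{Z'}d_v$. Then $k\ge\ell-1$. If $u$ is constant on $Z$, or if (D) holds strongly uniformly, then $k=\ell$.*

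**PROOF.** Write $v=u\circ H$ and let $\varepsilon$ be the uniform radius. For $x\in Z'$, let $W(x)$ be the set of $w\in\mathbb R^\ell$ such that
$$t\ge0,\quad y,\,y+tw\in B(x,\varepsilon),\quad v(y)\ge v(x)\quad\Longrightarrow\quad v(y+tw)\ge v(x).$$
This cone is convex. Indeed, a segment parallel to $w_1+w_2$ can be replaced by a fine staircase inside the ball, with steps along $w_1$ and $w_2$ (as in [1, Lemma 2.1]).

If $e$ is $\varepsilon$-desirable at $x$, then $e\in W(x)$. Also $-e\notin W(x)$, because (D) gives $v(x-te)<v(x)$ for $0<t<\varepsilon$. So $W(x)\cap\mathbb S$ contracts to $e$ along great circles.

The set $\Gamma=\{(x,w): x\in Z',\ w\in W(x)\cap\mathbb S\}$ is compact. The defining implication passes to limits in $(x,w)$ when $v(y)>v(x)$, and the case $v(y)=v(x)$ follows because $v$ is open. By (T2), the projection $\pi_1:\Gamma\to Z'$ induces isomorphisms in cohomology. We claim that the other projection satisfies
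$$\pi_2^*\iota=\pm\,\pi_1^*H^*\theta\ne0.\tag{1}$$

Let $\Omega$ be the space of pairs of distinct points of $\mathbb R^\ell$. The map $\nu(y,z)=(z-y)/\|z-y\|$ is a homotopy equivalence from $\Omega$ to $\mathbb S$, so the homeomorphism $H\times H$ multiplies $\nu^*\iota$ by $\pm1$. Since $\pi_2(x,w)=\nu(x,x+\varepsilon w/2)$, we may, up to sign, replace $\pi_2$ by the map
$$(x,w)\mapsto\nu\bigl(H(x),\ H(x+tw)+s\nabla u(H(x+tw))\bigr)$$
at $(t,s)=(\varepsilon/2,0)$. Move $(t,s)$ linearly to $(0,s_0)$, with $s_0>0$ small. For $s>0$ the second point has strictly higher utility $u$ than the first, so the map remains defined. It ends at $\gamma\circ H\circ\pi_1$, which proves (1).

Now $\pi_2$ factors through the compact set
$$\Delta=\{(v(x),w):(x,w)\in\Gamma\}\subset\mathbb R\times\mathbb S.$$
By (1) and (T3), $\dim\Delta\ge\ell-1$.

Suppose that $x,x'\in Z'$ have the same utility and $\|x-x'\|<\varepsilon$. If $w\in W(x)$ and $e$ is desirable at $x'$, composing the two translations shows that the direction of $w+e$ is desirable at $x'$. Hence $W(x)$ lies in the span of the desirable directions at $x'$. Taking a finite $\varepsilon$-net in $Z'\cap\{v=c\}$, we see that the fiber of $\Delta$ over $c$ lies in finitely many spheres of dimension at most $k-1$. Thus $\dim\Delta\le k$ by (T3), and $\dim\Delta\le k-1$ if there is only one level. This proves the first two assertions.

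Under strong uniformity, take a finite open cover of $Z'$ with $\varepsilon$-desirable vectors $e_\alpha$, and a subordinate partition of unity $(\psi_\alpha)$. The vector $V(x)=\sum\psi_\alpha(x)e_\alpha$ lies in $W(x)$. It is nonzero, since $-e_\alpha\notin W(x)$ when $\psi_\alpha(x)>0$. So $V/\|V\|$ defines a section of $\pi_1$, and by (1) it maps $Z'$ onto $\mathbb S$. Finitely many proper subspaces cannot cover $\mathbb S$. Therefore, at some $x$, the vectors $e_\alpha$ with $\psi_\alpha(x)>0$ span $\mathbb R^\ell$. ∎

For the upper bounds, let $v$ be a continuous function and $G$ a continuous vector field on an open set containing $Z$. A *$k$-system for $(v,G)$ on $Z$* is a finite family of compact subsets $F_\alpha$ of that open set, covering $Z$, together with continuous maps $e_\alpha:\mathbb R\to\mathbb S$, such that:

* **(S1)** $e_\alpha(v(x))\cdot G(x)>0$ for $x\in F_\alpha$;
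* **(S2)** for some $\eta>0$, whenever $|c-v(x)|\le\eta$, the vectors $e_\alpha(c)$ with $x\in F_\alpha$ span at most $k$ dimensions.

A system can be *thickened* by replacing each $F_\alpha$ with its closed $s$-neighborhood. Both conditions persist for small $s$, because each intersection of the enlarged sets shrinks to the original intersection as $s\downarrow0$.

The next lemma allows us to replace the gradient by any homotopic field.

**LEMMA 4.2** *Let $N\subset X$ be an open neighborhood of $Z$, and let $G:N\to\mathbb R^\ell\setminus\{0\}$ be homotopic to $\nabla u$ through nowhere zero fields. Suppose that $(u,G)$ has a $k$-system on $Z$, with $k\ge2$. Then, for every $\delta>0$, some $\delta$-small homeomorphism gives a copy $(v,Z')$ satisfying (D) uniformly, with $\tau_v\le k$ on $Z'$. If the maps $e_\alpha$ are constant, (D) holds strongly uniformly.*

Its proof is given after those of the results of Section 3.

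**PROOF OF THEOREMS 3.1 AND 3.2.** The lower bounds follow from Lemma 4.1, applied in type I to the closed surface alone. The upper bound $\ell$ is trivial. In type III, apply Lemma 4.2 with $k=2$, a constant field $G$, and the single set $F=Z$. It remains to find an $(\ell-1)$-system in type II.

First, $\theta$ vanishes on each level $Z\cap\{u=c\}$. This set meets finitely many components $M$ of the manifold $\{u=c\}$. If $M\subset Z$, then $M$ is a closed indifference surface on which $\gamma$ has degree zero. Otherwise $Z\cap M$ lies in $M$ minus a point, which has no cohomology in degree $\ell-1$.

By compactness, $\theta$ vanishes on $Z\cap u^{-1}(J)$ for every sufficiently short closed interval $J$. For large $\lambda$, it therefore vanishes on both sets $Z\cap\{\pm\cos\lambda u\ge0\}$, which are finite disjoint unions of such slabs. Hence there are $\sigma\in(0,1)$ and an open neighborhood $N$ of $Z$ such that $\theta$ vanishes on both
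$$N^\pm=\{x\in N:\pm\cos\lambda u(x)>-\sigma\}.$$
By the Mayer–Vietoris sequence and (T1), $\theta|_N$ is the coboundary of $g^*\iota$ for some map $g:N^+\cap N^-\to S^{\ell-2}$.

Choose a continuous $\varphi:\mathbb R\to[0,\pi]$ with $\varphi(c)=0$ when $\cos\lambda c\ge\sigma/3$, and $\varphi(c)=\pi$ when $\cos\lambda c\le-\sigma/3$. Define $G:N\to\mathbb S\subset\mathbb R\times\mathbb R^{\ell-1}$ by
$$G(x)=\bigl(\cos\varphi(u(x)),\ \sin\varphi(u(x))\,g(x)\bigr),$$
the second entry being zero where $g$ is undefined. The preimages of the complements of the two poles lie in $N^+$ and $N^-$ respectively. On their intersection, $G$ followed by projection to the equator is $g$. Naturality of the Mayer–Vietoris sequence gives $G^*\iota=\pm\theta|_N$, and composing $g$ with a reflection if necessary makes the sign positive. By (T1), $G$ is homotopic to $\gamma$ on $N$.

Cover $S^{\ell-2}$ by finitely many nonempty closed sets $A_\alpha$ of diameter less than $1$, no $\ell$ of which have a common point. Pick $g_\alpha\in A_\alpha$, and put
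$$F_\alpha=\{x\in Z:|\cos\lambda u(x)|\le\sigma/2,\ g(x)\in A_\alpha\},\qquad e_\alpha(c)=(\cos\varphi(c),\ \sin\varphi(c)\,g_\alpha),$$
$$F_\pm=\{x\in Z:\pm\cos\lambda u(x)\ge\sigma/2\},\qquad e_\pm=(\pm1,0).$$
Condition (S1) holds because $g_\alpha\cdot g>0$ on $F_\alpha$. A point outside $F_+\cup F_-$ lies in at most $\ell-1$ sets. For $x\in F_\pm$, all the relevant vectors equal $e_\pm$ when $|c-u(x)|\le\sigma/(6\lambda)$. So (S2) holds with $k=\ell-1$, and Lemma 4.2 applies. ∎

**PROOF OF PROPOSITION 3.3.** Suppose that a copy has $d_v=1$ on the surface $\Sigma$ corresponding to a closed indifference surface. Opposite vectors cannot both be desirable, and a direction desirable at $x$ is desirable at nearby points of $\Sigma$. So one vector $e$ is desirable on all of $\Sigma$. At a point of $\Sigma$ maximizing $e\cdot x$, the preferred side of $\Sigma$ is then the unbounded one. At a minimizing point it is the bounded one, a contradiction.

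If $e\cdot\nabla u>0$ on $Z$, the pair $(Z,e/\|e\|)$ is a $1$-system. Thicken it and apply Lemma 4.5 below on a compact neighborhood of $Z$. ∎

**PROOF OF COROLLARY 3.4.** In (a), $Z$ contains a level sphere bounding a ball around the extremum, so the type is I. In (b), a closed indifference surface in $Z$ would bound a region of $A$ containing a local extremum, so there is none. Since $\gamma$ has degree $\pm1$ on the boundary of a removed ball, the type is II. In (c), $Z$ is contractible, so the type is III. ∎

The proof of Lemma 4.2 needs three further lemmas.

**LEMMA 4.3** *Let $v$ be smooth, let $f$ be smooth with compact support in an open set $O$, and let $e\in\mathbb S$ satisfy $e\cdot\nabla v>0$ and $e\cdot\nabla(v+f)>0$ on $O$. Then $v+f=v\circ H$, where $H$ is a homeomorphism of $\mathbb R^\ell$ equal to the identity off $\operatorname{supp}f$. If such functions $f$ tend uniformly to $0$ with supports in a fixed compact subset of $O$, then $H$ tends uniformly to the identity.*

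**PROOF.** Consider a component of the intersection of $O$ with a line parallel to $e$. On it, $v$ and $v+f$ are strictly increasing and agree outside a compact set, so they have the same range. The equation $v(H(x))=(v+f)(x)$ defines a bijection of this interval. The resulting bijection of $\mathbb R^\ell$ is smooth by the implicit function theorem. Being the identity off a compact set, it is a homeomorphism. The last assertion follows from a positive lower bound for $e\cdot\nabla v$ near the fixed compact set. ∎

The next lemma prescribes the gradient outside small islands, while keeping control of the improving directions inside them. It is in the spirit of the holonomic approximation of Eliashberg and Mishachev [5], and uses the splitting into rank one steps familiar from Nash's corrugations. The proof is direct.

**LEMMA 4.4** *Let $N$ and $G$ be as in Lemma 4.2, with $G$ smooth, and let $F\subset N$ be compact. For every $\delta>0$ there are a $\delta$-small $H$, with $v=u\circ H$ smooth, and a set $K\subset N$ which is a finite disjoint union of compact "islands" of diameter less than $\delta$, such that:*

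(a) *$\|\nabla v-G\|<\delta$ on $F\setminus\operatorname{int}K$;*

(b) *$K$ is a finite union of compact sets, each carrying a constant unit vector $e$ with $e\cdot\nabla v>0$ on it. No point lies in three of these sets, and no point of $\partial K$ lies in two.*

**PROOF.** *Step 1: splitting the homotopy.* After smoothing and cutting off the homotopy, we have nowhere zero smooth fields $G^t$ on $N$, $0\le t\le1$, with $G^0=\nabla u$ and $G^1=G$ on $F$. They are independent of $t$ outside a compact set $E\subset N$.

We claim that there are nowhere zero smooth fields $G_0=G^0,G_1,\dots,G_J=G^1$ such that each step has the form
$$G_j-G_{j-1}=a\,\xi,\qquad a\in C_c^\infty(B),\qquad e\cdot\xi=0,\qquad e\cdot G_{j-1}>0\ \text{ on }\operatorname{cl}B.\tag{2}$$
Here $B$ is a ball with closure in $N$, $\operatorname{supp}a\subset E$, and $e,\xi$ are constant unit vectors, all depending on $j$.

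Let $\mu>0$ bound all $\|G^t\|$ from below on a compact neighborhood of $E$. Cover $E$ by finitely many balls in that neighborhood, on whose closures every $G^t$ oscillates by less than $\mu/10$. Divide $[0,1]$ so that consecutive fields $G^t,G^{t'}$ differ by less than $\mu/10$. Using a partition of unity, add the increment $G^{t'}-G^t$ one ball at a time.

For a given ball $B$, let $g$ be the value of $G^t$ at its center. Add the increment one coordinate at a time, in an orthonormal basis in which all coordinates of $g$ are equal. Every intermediate field is within $3\mu/10$ of $g$ on $\operatorname{cl}B$. For a basis vector $\xi$, let $e$ be the normalized projection of $g$ on $\xi^\perp$. Then $e\cdot g=\|g\|\sqrt{1-1/\ell}>3\mu/10$, which proves the claim.

*Step 2: induction.* We prove the following by induction on $j$. For every $\delta$, the lemma holds with every island meeting $E$, and with (a) replaced by $\|\nabla v-G_j\|<\delta$ on $N\setminus\operatorname{int}K$. For $j=0$, take the identity and $K=\emptyset$.

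Let $(H,v,K)$ be given for $j-1$, with a tolerance $\delta'$ that is small in terms of $\delta$ and the data in (2). Choose $s\in(0,\delta')$ so that the islands are more than $10s$ apart, and write $K^s$ for the closed $s$-neighborhood of $K$. Let $\chi$ be smooth, zero on $K^s$ and one off $K^{2s}$. By a partition of unity, write $\chi a=\sum_qa_q$ as a finite sum of smooth functions whose supports have diameter less than $s$.

Choose pairwise disjoint closed arcs $I_q\subset\mathbb R/\mathbb Z$, and smooth $1$-periodic functions $w_q$ with $w_q'=1$ off $I_q$. Put
$$f(x)=\frac1n\sum_qa_q(x)\,w_q(n\,\xi\cdot x),\qquad\tilde v=v+f.$$
Then, as $n\to\infty$,
$$\nabla f=\Bigl(\sum_qa_q\,w_q'(n\,\xi\cdot x)\Bigr)\xi+O(1/n),\qquad e\cdot\nabla f=O(1/n).\tag{3}$$
For small $\delta'$ and large $n$, both $e\cdot\nabla v$ and $e\cdot\nabla\tilde v$ are positive on $B\setminus\operatorname{int}K$. Lemma 4.3 with $O=B\setminus K$ gives $\tilde v=u\circ\tilde H$, where $\tilde H$ is $\delta$-small.

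Call *slits* the nonempty sets $\operatorname{supp}a_q\cap\{n\,\xi\cdot x\in I\}$, where $I\subset\mathbb R$ is an interval lifting $I_q$. They are finitely many, compact, pairwise disjoint, and of diameter less than $s$. Let $\tilde K$ be the union of $K^{2s}$ and the slits.

A slit meets $Q^{2s}$ for at most one old island $Q$. As new islands, take each $Q^{2s}$ together with the slits meeting it, and each remaining slit by itself. They are disjoint, meet $E$, and have diameter less than $7\delta'$. Off $\tilde K$, (3) gives $\nabla f=a\xi+O(1/n)$. Hence $\|\nabla\tilde v-G_j\|\le\delta'+O(1/n)$ there, and by continuity on $N\setminus\operatorname{int}\tilde K$.

For (b), keep the old sets and vectors, since $f=0$ near $K$. For each new island $\tilde Q$, add the set $\tilde Q\setminus\operatorname{int}K$, with a vector chosen as follows.

* If $\tilde Q$ meets $\operatorname{supp}a$, then $\tilde Q\subset B$ for small $\delta'$, and we use $e$.
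* Otherwise $\nabla\tilde v=\nabla v$ on $\tilde Q$. We use the direction of $G_{j-1}$ at a point of $\tilde Q\cap E$, which works for small $\delta'$ by uniform continuity.

The added sets are pairwise disjoint and meet $K$ only in $\partial K$. Also $K\subset\operatorname{int}\tilde K$. Both multiplicity bounds in (b) follow. ∎

The last lemma removes all directions not spanned by a system. The idea of enlarging Clarke's normal cone by fine oscillations goes back in this literature to Jouini [10]. Here the level sets must also stay nested while the surviving directions turn with the level.

**LEMMA 4.5** *Let $u_1$ be a smooth open map on $X$, and let $(u_1,\nabla u_1)$ have a $k$-system on a compact set $Z_1$. For every $\delta>0$ there is a $\delta$-small $H$ such that $v=u_1\circ H$ satisfies (D) uniformly on $Z_1$, and $\tau_v\le k$ on $Z_1$. If the maps $e_\alpha$ are constant, (D) holds strongly uniformly.*

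**PROOF.** Thicken the system, and choose $\varepsilon>0$ so that every closed ball of radius $3\varepsilon$ centered in $Z_1$ lies in some $F_\alpha$. Put $F=\bigcup F_\alpha$ and $F'_\alpha=\{y:\operatorname{cl}B(y,\varepsilon)\subset F_\alpha\}$.

The homeomorphisms equal to the identity off $F$ form a complete space for the metric $\|H-H'\|_\infty+\|H^{-1}-H'^{-1}\|_\infty$. Let $\mathcal A$ consist of those $H$ for which $v=u_1\circ H$ is smooth and the given family is a $k$-system for $(v,\nabla v)$. It contains the identity. For $n\ge1$, consider two conditions on $H\in\operatorname{cl}\mathcal A$.

**$(V_n)$** For all $\alpha$, $y\in F'_\alpha$ and $t\in[\varepsilon/n,\varepsilon]$,
$$v\bigl(y-te_\alpha(v(y))\bigr)<v(y)<v\bigl(y+te_\alpha(v(y))\bigr).$$

**$(U_n)$** For each $x\in Z_1$ there is a $k$-dimensional subspace $L$ with the following property. For every $e\in\mathbb S$ with $h=\operatorname{dist}(e,L)\ge1/n$, there are $z\in B(x,1/n)$ and $t\in(0,1/n)$ such that
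$$v(z)>v(x),\qquad\operatorname{cl}B(z+te,\,th/2)\subset\{v<v(x)\}.$$

Both conditions are open, by compactness. Every $H\in\mathcal A$ satisfies $(V_n)$: along a segment of $F_\alpha$ with direction $e_\alpha(c)$, the derivative of $v$ is positive wherever $v=c$, so that value is crossed at most once.

*Step 1: $(U_n)$ is dense.* Fix $H\in\mathcal A$. Let $M=\max_F\|\nabla v\|$, let $A=10M(2n+1)$, and let $\kappa>0$ be a lower bound in (S1).

For $x\in Z_1$, choose a $k$-dimensional subspace $L_x$ containing the vectors $e_\alpha(v(x))$ with $x\in F_\alpha$, and let $b_x$ be one of these vectors. Choose an open ball $U_x\subset F$ centered at $x$, of diameter less than $1/n$, which meets only the sets $F_\alpha$ containing $x$. Take it so small that, for those $\alpha$ and all $y\in U_x$,
$$b_x\cdot\nabla v(y)>\kappa/2,\qquad\operatorname{dist}\bigl(e_\alpha(v(y)),L_x\bigr)<\kappa/(2A).\tag{4}$$
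Let $J_x\subset U_x$ be a closed segment centered at $x$ and parallel to $b_x$.

The open sets $\{y\in U_x:v(y)\in\operatorname{int}v(J_x)\}$ cover $Z_1$. Extract a finite subcover, indexed by $\beta$. For some $\mu>0$, each $x\in Z_1$ then has an index $\beta$ with
$$x\in U_\beta,\qquad[v(x)-\mu,\,v(x)+\mu]\subset v(J_\beta).\tag{5}$$
Since $\ell\ge3$, small translations make the segments pairwise disjoint, and (5) persists with a smaller $\mu$.

Choose disjoint open sets $O_\beta$ with $J_\beta\subset O_\beta\subset U_\beta$, and functions $\chi_\beta\in C_c^\infty(O_\beta)$ with values in $[0,1]$, equal to one near $J_\beta$. Let $\Pi_\beta$ be the orthogonal projection on $L_\beta^\perp$, pick $x_\beta\in J_\beta$, and put
$$\tilde v(y)=v(y)+\frac Am\sum_\beta\chi_\beta(y)\exp\bigl(-m^2\|\Pi_\beta(y-x_\beta)\|^2\bigr).$$
On $O_\beta$, the difference $\nabla\tilde v-\nabla v$ is a vector of $L_\beta^\perp$ of norm at most $A$, plus $O(1/m)$. By (4), as $m\to\infty$,
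$$e_\alpha(\tilde v)\cdot\nabla\tilde v\ge\kappa/2-o(1)\ \text{ on }F_\alpha,\qquad b_\beta\cdot\nabla\tilde v\ge\kappa/2-o(1)\ \text{ on }O_\beta.$$
Condition (S2) also persists. Lemma 4.3, applied in each $O_\beta$, gives $\tilde v=u_1\circ\tilde H$ with $\tilde H\in\mathcal A$ and $\tilde H\to H$.

We check $(U_n)$ for large $m$. Given $x$, take $\beta$ from (5) and $L=L_\beta$. There is $z\in J_\beta$ with $v(z)=\tilde v(x)-A/(2m)$. Since $\Pi_\beta(z-x_\beta)=0$, we have $\tilde v(z)=v(z)+A/m>\tilde v(x)$.

Given $e$ with $h\ge1/n$, put $t=2/(mh)\le2n/m$. If $\|y-z-te\|\le th/2=1/m$, then
$$\|\Pi_\beta(y-x_\beta)\|\ge1/m,\qquad\|y-z\|\le(2n+1)/m.$$
For large $m$, the point $y$ lies in $O_\beta$, and
$$\tilde v(y)\le v(z)+\frac Am\Bigl(\frac1{10}+\exp(-1)\Bigr)<v(z)+\frac A{2m}=\tilde v(x).$$

*Step 2: conclusion.* By Baire's theorem, some $H\in\operatorname{cl}\mathcal A$ arbitrarily close to the identity satisfies all the conditions $(V_n)$ and $(U_n)$. Let $x\in Z_1$ and $c=v(x)$. Choose $\alpha$ with $\operatorname{cl}B(x,3\varepsilon)\subset F_\alpha$, and put $e=e_\alpha(c)$.

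Suppose that $y\in B(x,\varepsilon)$, $0<t<\varepsilon$ and $v(y)\ge c\ge v(y+te)$. Some point of the segment $[y,y+te]\subset F'_\alpha$ has utility $c$. The conditions $(V_n)$ at that point contradict one of the two inequalities. So $e$ is $\varepsilon$-desirable at $x$. If $e_\alpha$ is constant, the same argument makes it $(\varepsilon/2)$-desirable throughout $B(x,\varepsilon/2)$.

Finally, let $L_n$ be the subspace given by $(U_n)$ at $x$. Let $w\in T(x)\cap\mathbb S$, and put $h_n=\operatorname{dist}(w,L_n)$. Whenever $h_n\ge1/n$, there are $z\in P(x)\cap B(x,1/n)$ and $t\in(0,1/n)$ with $\operatorname{dist}(z+tw,P(x))\ge th_n/2$. By the definition of $T(x)$, $h_n\to0$. Thus $T(x)$ lies in any limit of a subsequence of $(L_n)$, and $\tau_v(x)\le k$. ∎

**PROOF OF LEMMA 4.2.** Thicken the system so that the interiors of the sets $F_\alpha\subset N$ cover a compact neighborhood $Z_1$ of $Z$. By approximation we may assume that $G$ is smooth. Apply Lemma 4.4 with $F=\bigcup F_\alpha$, obtaining $u_1=u\circ H_1$ and $K$. With a small enough tolerance:

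* (S1) holds for $(u_1,\nabla u_1)$ on $F_\alpha\setminus\operatorname{int}K$;
* (S2) holds for $u_1$;
* every island $Q$ meeting $Z_1$ lies in the interior of some $F_{\alpha(Q)}$.

Give these islands pairwise disjoint open neighborhoods $Q'\subset F_{\alpha(Q)}$. From each $F_\alpha$, remove $\operatorname{int}K$ and all the sets $Q'$ with $\alpha(Q)\ne\alpha$. Add the sets of Lemma 4.4(b), with their constant vectors, and intersect everything with $Z_1$.

The resulting compact sets cover $Z_1$. A point of $K$ lies in at most two of them, and any other point lies only in sets to which it belonged before. Since $k\ge2$, they form a $k$-system for $(u_1,\nabla u_1)$ on $Z_1$.

Lemma 4.5 now supplies $H_2$. For small tolerances, $H=H_1\circ H_2$ is $\delta$-small and $H^{-1}(Z)\subset Z_1$, as required. ∎

**REMARK 4.1** The torus of Remark 3.2 can be obtained without Lemma 4.4. Let $c(s)$ be a smooth, simple, closed, nonplanar curve in $\mathbb R^3$, parametrized by arc length. Write nearby points as $x=c(s)+y$ with $y\perp c'(s)$, and put
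$$\vartheta(x)=s-c''(s)\cdot y,\qquad V(x)=c'(\vartheta(x)).$$
The curve is a periodic orbit of $V$. The linearized transverse equation is $\dot y=-(c''\cdot y)(c''+c')$, so $\|y\|^2$ has derivative $-2(c''\cdot y)^2$. If $\|y\|$ is constant over a period, then $y$ is a fixed vector orthogonal to every $c'(s)$, hence zero.

The orbit is therefore exponentially stable. A quadratic Lyapunov function gives a smooth solid torus on whose boundary $V$ points strictly inward. Cover the parameter circle by short closed arcs, no three of which meet. Their preimages under $\vartheta$, each with one value of $V$, form a $2$-system on this boundary, and Lemma 4.5 applies after thickening.

**REMARK 4.2** Two questions remain unsettled here. We have no general criterion separating the values $1$ and $2$ in type III. Also, the lower bound in type II uses the uniform radius, and we make no claim when (D) is only assumed bundle by bundle. In type I this makes no difference, because uniformity on a closed indifference surface follows from compactness.
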